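# Metric Multidimensional Scaling Can Have $2^{\Theta(n^2)}$ Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $n$ objects, STRESS has at most $n!/2$ noncongruent strict local minima in one dimension, and only global minima in $n-1$ dimensions. We show that the dimensions in between can be far worse than the line. With unit weights, and with dimension $p$ such that $p/n$ stays away from 0 and 1, the largest possible number of strict local minima is $2^{\Theta(n^2)}$. For $p=n/4+1$ this order is attained by Euclidean dissimilarities. In each fixed dimension $p\ge 6$ the number can exceed $n!$ by a superexponential factor. In contrast, S-STRESS with unit weights has at most $(4n)^{2n}$ strict local minima in any dimension.

**Keywords:** Metric multidimensional scaling; Local minima; Inverse map; S-STRESS.

## 1. Introduction

Metric multidimensional scaling starts from a symmetric matrix $\Delta=\{\delta_{ij}\}$ of nonnegative dissimilarities between $n$ objects. It represents the objects by the rows $x_1,\dots,x_n$ of an $n\times p$ *configuration* $X$. Let $R^{n\times p}$ denote the space of column-centered configurations, and put $d_{ij}(X)=|x_i-x_j|$. The loss function is

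$$\sigma(X)=\sum_{i<j}w_{ij}\,(\delta_{ij}-d_{ij}(X))^2, \tag{1.1}$$

known as STRESS. All weights equal one in this paper, except in Theorem 6.1. We also consider S-STRESS, which is $\sum_{i<j}(\delta_{ij}^2-d_{ij}^2(X))^2$.

Two configurations are *congruent* if they have the same distances $d_{ij}$, and we count congruent configurations once. A local minimum $X$ is *strict* if every nearby configuration not congruent to $X$ has larger loss. We study

$$M(n,p)=\text{the maximum over }\Delta\text{ of the number of strict local minima of STRESS on }R^{n\times p}.$$

The two extreme cases are understood. On the line each ordering of the objects gives at most one local minimum, and with equal dissimilarities each ordering does give one. Hence $M(n,1)=n!/2$ (see Defays 1978; Pliner 1996). In full dimension all local minima are global (De Leeuw and Groenen 1997, Theorem 6.1).

For the remaining dimensions De Leeuw and Groenen noted the absence of systematic results. They described the set of all $\Delta$ for which a given configuration is stationary, and intersected several such sets. A dimension count led them to suggest, with reservations, that

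$$\frac{n(n-1)}{n(n-1)-(n-p)(n-p-1)} \tag{1.2}$$

might bound the number of stationary points. The line already shows that it does not. Our question is what should take its place.

Groenen and Heiser (1996) found that the line is especially prone to local minima, and that in intermediate dimensions the severity depends on the data. Trosset and Mathar (1997) verified a nonglobal minimum in the plane, and Gim and Lee (2026) give numerical evidence for many minima in network data. The largest published counts that we know of come from permuting the objects, and so cannot exceed $n!$. A related problem, with zero-one weights and perfect fit, is to count the realizations of a rigid graph (Borcea and Streinu 2004; Grasegger 2025). There the count is at most exponential in $n$ for fixed $p$.

We prove, for $3\le p\le n-2$, that

$$\binom{p}{\lfloor p/2\rfloor}^{\lfloor (n-p-2)/2\rfloor}\ \le\ M(n,p)\ \le\ \min\left\{3^{\,n(n+p)},\ (2n)^{2n(n-p)}\right\}. \tag{1.3}$$

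For $p=\lfloor n/2\rfloor$ the left side is $2^{n^2/8-O(n\log n)}$, while (1.2) tends to $4/3$. The right side shows that the order $n^2$ in the exponent is best possible. We also obtain this order with Euclidean dissimilarities, for $p=n/4+1$. For fixed $p\ge2$ we prove

$$M(n,p)\ \ge\ n^{(\lfloor p/2\rfloor/2-o(1))\,n}. \tag{1.4}$$

The lower bounds are obtained by inverse scaling. We choose dissimilarities for which a prescribed continuum of configurations is optimal or nearly so, and then break the continuum into separate minima. The inverse map also gives the second upper bound in (1.3) and the bound for S-STRESS, so we discuss it first.

## 2. Using the Inverse Map

A *well* of a continuous function is a nonempty open set $U$ with compact closure, such that the minimum on the boundary of $U$ exceeds the infimum on $U$. The excess is the *depth*. For STRESS and S-STRESS we also require $U$ to be a union of congruence classes. Disjoint wells then contain noncongruent local minima. The *relative depth* of a well of STRESS is its depth divided by $\sum_{i<j}\delta_{ij}^2$.

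We use three facts from real algebraic geometry. The first is due to Milnor (1964). The other two follow from semialgebraic path-connectedness and Hardt's triviality theorem (Bochnak, Coste, and Roy 1998).

- **(A)** The common real zeros of any number of polynomials of degree at most $D$ in $\nu$ variables form at most $D(2D-1)^{\nu-1}\le(2D)^\nu$ connected components.
- **(B)** A smooth semialgebraic function is constant on each connected component of its stationary set.
- **(C)** A polynomial map from a semialgebraic set of dimension $N$ to $\mathbb R^N$ has finite fibers outside a semialgebraic subset of $\mathbb R^N$ of dimension less than $N$.

Let $N=\binom n2$ and $A_{ij}=(e_i-e_j)(e_i-e_j)'$. The $A_{ij}$ with $i<j$ are a basis of the space $\mathcal S$ of symmetric doubly centered matrices. For $C,T\in\mathcal S$ write $s_{ij}(C)=\operatorname{tr}A_{ij}C$ and $T=\sum_{i<j}t_{ij}A_{ij}$. The $N$ numbers $s_{ij}(C)$ are linear coordinates on $\mathcal S$. The matrix $C=XX'$ determines the congruence class of $X$, and has $s_{ij}(C)=d_{ij}^2(X)$.

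De Leeuw (1984) proved that at a local minimum of STRESS we have $d_{ij}>0$ whenever $w_{ij}\delta_{ij}>0$. By a *stationary point* of STRESS we mean a configuration with this property and with zero gradient. For positive $\Delta$ the stationary equation is $TC=0$, where

$$t_{ij}=1-\delta_{ij}/d_{ij}\ \text{ for STRESS},\qquad t_{ij}=d_{ij}^2-\delta_{ij}^2\ \text{ for S-STRESS}. \tag{2.1}$$

Define $\mathcal I=\{(C,T)\in\mathcal S^2: TC=0\}$, allowing $C$ to be indefinite. The squared dissimilarities $\Delta^{(2)}$ are recovered from (2.1) by the polynomial maps

$$\pi_1(C,T)=\{(1-t_{ij})^2s_{ij}(C)\},\qquad \pi_2(C,T)=\{s_{ij}(C)-t_{ij}\}$$

from $\mathcal I$ to $\mathbb R^N$.

**Lemma 2.1 (Generic).** *For a dense set of positive $\Delta$, which we call generic, the fibers $\pi_1^{-1}(\Delta^{(2)})$ and $\pi_2^{-1}(\Delta^{(2)})$ are finite, and for every $(C,T)$ in the second fiber $2C$ and $-T$ have no nonzero eigenvalue in common.*

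*Proof.* The matrices $C\in\mathcal S$ of rank $r$ form a set of dimension $N-\binom{n-r}2$. As in the Inverse Theorem of De Leeuw and Groenen (1997), the solutions $T$ for given $C$ form a linear space of dimension $\binom{n-r}2$. Thus $\dim\mathcal I=N$, and (C) applies to both maps.

For given $C$, a common nonzero eigenvalue means $\prod_\lambda\det(T+\lambda I)=0$, where $\lambda$ runs over the nonzero eigenvalues of $2C$. This polynomial does not vanish at $T=0$. The pairs with a common nonzero eigenvalue therefore form a semialgebraic set of dimension less than $N$, and so does their image under $\pi_2$. ∎

**Corollary 2.2 (Wells).** *For either loss function, if $\Delta$ has $m$ disjoint wells or $m$ strict local minima, then every generic matrix sufficiently close to $\Delta$ has at least $m$ strict local minima.*

*Proof.* Congruence classes are compact, so $m$ strict local minima have small neighborhoods that are disjoint wells. Wells remain wells under small changes of $\Delta$. For generic data there are finitely many stationary classes. Every configuration close to a local minimum and with the same loss is itself a local minimum, and hence stationary. So for generic data every local minimum is strict. ∎

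For lower bounds it is now enough to construct disjoint wells. For upper bounds we may assume that $\Delta$ is generic.

## 3. Frames and Dumbbells

With unit weights every point interacts with every other point. Zero dissimilarities nevertheless allow groups of points to rotate independently.

Partition the objects into *bodies* $G$ of sizes $n_G$. Give each body a centered $n_G\times p$ configuration $Y_G$ whose rows have length at most one. Let $\mathcal X\subset R^{n\times p}$ be the set of configurations in which each body occupies $Y_GQ_G$ for some orthogonal $Q_G$. Put $\delta^0_{ij}=(n/n_G)\,d_{ij}(Y_G)$ if $i,j\in G$, and $\delta^0_{ij}=0$ if $i$ and $j$ are in different bodies. We write $\bar x_G$ for the centroid of a body, and use the Frobenius norm on configurations.

**Lemma 3.1 (Bodies).** *Up to an additive constant, STRESS for $\Delta^0$ equals*

$$h(X)=\sum_G\Big[\,n\,n_G|\bar x_G|^2+\frac n{n_G}\sum_{i<j\in G}\big(d_{ij}(X)-d_{ij}(Y_G)\big)^2\Big]. \tag{3.1}$$

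*If $X$ is at distance $r\le1$ from $\mathcal X$, then $h(X)\ge r^4/(25n^2)$.*

*Proof.* Because $X$ is centered,

$$\sum_{i<j}d_{ij}^2=n\sum_i|x_i|^2=\sum_G\Big[n\,n_G|\bar x_G|^2+\frac n{n_G}\sum_{i<j\in G}d_{ij}^2\Big].$$

Subtracting $2\sum_{i<j}\delta^0_{ij}d_{ij}$ and completing squares gives (3.1).

For the inequality we may assume $h\le1$. Let $Z$ be the centered configuration of body $G$ in $X$, and put $C_1=ZZ'$ and $C_2=Y_GY_G'$. Within the body $d_{ij}(X)+d_{ij}(Y_G)\le5$. Double centering the squared distances thus gives $\|C_1-C_2\|\le\frac52\sqrt{2h}\le4\sqrt h$. With $\|\cdot\|_*$ the trace norm,

$$\min_Q\|Z-Y_GQ\|^2=\operatorname{tr}(C_1+C_2)-2\|C_1^{1/2}C_2^{1/2}\|_*\le\|C_1^{1/2}-C_2^{1/2}\|^2\le\|C_1-C_2\|_*.$$

The equality is the Procrustes formula. The last step is the inequality of Powers and Størmer (1970), valid for all positive semidefinite matrices. The right side is at most $4n_G\sqrt h$. Summing over bodies and including the centroids, we get $r^2\le h/n+4n\sqrt h\le5n\sqrt h$. ∎

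One body will be a *frame*, that is, a list of vectors $a_1,\dots,a_k\in\mathbb R^p$ of length at most one and with sum zero. The others will be *dumbbells*, consisting of two opposite unit vectors $\pm u$. A small dissimilarity between frame and dumbbell produces the potential

$$v(u)=-\sum_{i=1}^k\big(|u-a_i|+|u+a_i|\big),\qquad |u|=1. \tag{3.2}$$

Let $v_0$ be its minimum. Attaching many pieces to one rigid piece is familiar from the fan construction for rigid graphs (see Grasegger 2025). Here Lemma 3.1 takes the place of the missing edges.

**Theorem 3.2 (Frame).** *Let $p\ge2$, $1\le l\le k\le n$, and $0<\beta\le1$. Suppose that for each $i\le l$ we have $|a_i|\ge\beta$, and $v(u)\ge v_0+\beta$ for all unit vectors $u$ orthogonal to $a_i$. Suppose the minimizers of $v$ realize at least $\mu$ different sign vectors $(\operatorname{sign}a_i'u)_{i\le l}$. Then for some $\Delta$, STRESS has $\mu^{\lfloor(n-k)/2\rfloor}$ disjoint wells of relative depth at least $10^{-8}\beta^9n^{-14}$.*

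*Proof.* As bodies take the frame, $f=\lfloor(n-k)/2\rfloor$ dumbbells, and, if an object is left over, a single point. Put

$$r=\frac{\beta^2}{26n^2},\qquad \varepsilon=\frac{r^4}{50n^2}.$$

Obtain $\Delta$ from $\Delta^0$ by changing all dissimilarities between the frame and the dumbbells from $0$ to $\varepsilon$. Up to a constant $\sigma=h+\varepsilon V$, where $V$ is $-2$ times the sum of the corresponding distances. If $\|X-Z\|\le r$, then $|V(X)-V(Z)|\le2n^2r\le\beta$. At a configuration in $\mathcal X$ with frame $Qa_i$ and dumbbells $\pm Qu_j$, we have $V=2\sum_jv(u_j)$.

Assign one of the $\mu$ sign vectors to each dumbbell. By hypothesis these vectors have no zero entries. Let $U$ be the set of configurations at distance less than $r$ from $\mathcal X$ in which, for each dumbbell, the inner products of its first point with the first $l$ frame points have the assigned signs. The $\mu^f$ sets so defined are open, bounded, disjoint, and closed under congruence. Each contains a point of $\mathcal X$ where $h+\varepsilon V=2\varepsilon fv_0$.

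Let $X$ be on the boundary of $U$, and let $Z$ be a nearest point of $\mathcal X$. We claim that

$$h(X)+\varepsilon V(X)\ge\varepsilon(2fv_0+\beta). \tag{3.3}$$

If $\|X-Z\|=r$, this follows from $h(X)\ge2\varepsilon$ and $V(X)\ge2fv_0-\beta$.

Otherwise one of the inner products vanishes at $X$. At $Z$ we then have $|a_i'u_j|\le3r$ for some $i\le l$ and some $j$. So $u_j$ is within $6r/\beta$ of a unit vector orthogonal to $a_i$. Since $v$ has Lipschitz constant at most $2n$,

$$V(X)\ge2fv_0+2\beta-24nr/\beta-2n^2r\ge2fv_0+\beta,$$

and (3.3) holds again.

Thus $U$ has depth at least $\varepsilon\beta$. All dissimilarities are at most $n$, so the relative depth is at least $\varepsilon\beta/n^4\ge10^{-8}\beta^9n^{-14}$. ∎

## 4. Simplices and Polygons

We need small frames whose potentials have many minimizers. Both examples use the function

$$g(y)=-\sqrt{1-\sqrt y}-\sqrt{1+\sqrt y}=-2+\sum_{j\ge1}b_jy^j,\qquad b_j=\frac{2}{(4j-1)16^j}\binom{4j}{2j}, \tag{4.1}$$

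on $[0,1]$. We have $b_1=1/4$, $b_2=5/64$, $b_j\ge1/(8j^2)$, and $\sum b_j=2-\sqrt2<1$. Also $g'(1/3)=0.321\ldots<3/8$. If $a$ is a unit vector, then the frame vector $\rho a$ contributes

$$\sqrt{1+\rho^2}\;g\big(\alpha^2(a'u)^2\big),\qquad \alpha=\frac{2\rho}{1+\rho^2}, \tag{4.2}$$

to $v(u)$.

**Theorem 4.1 (Simplex).** *For $3\le p\le n-2$ there is a $\Delta$ for which STRESS has at least*

$$\binom p{\lfloor p/2\rfloor}^{\lfloor(n-p-2)/2\rfloor}$$

*disjoint wells of relative depth at least $10^{-17}n^{-32}$.*

*Proof.* Let $l\ge4$ be the even number among $p$ and $p+1$. Let $a_1,\dots,a_l$ be unit vectors forming a centered regular simplex in the first $l-1$ coordinates. If $p$ is even, add the two vectors $\pm e_p$. In both cases $k\le p+2$.

Put $y_*=1/(l-1)$ and $\xi_i=a_i'u$. Let $y_0=u_p^2$ if $p$ is even, and $y_0=0$ otherwise. Then $\sum_{i\le l}\xi_i^2=ly_*(1-y_0)$. Because $g(y)-b_2y^2$ is convex,

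$$\sum_{i\le l}g(\xi_i^2)\ge l\,g(y_*)-ly_*g'(y_*)\,y_0+b_2\sum_{i\le l}(\xi_i^2-y_*)^2.$$

Here $ly_*g'(y_*)\le\frac43g'(\frac13)<\frac12$. The two extra vectors, if present, contribute $2g(y_0)\ge-4+y_0/2$ to $v/\sqrt2$. Consequently

$$v(u)\ge v_*+\sqrt2\,b_2\sum_{i\le l}(\xi_i^2-y_*)^2 \tag{4.3}$$

for a constant $v_*$, and $v(u)=v_*$ whenever $y_0=0$ and all $\xi_i^2=y_*$.

The map $u\mapsto\xi$ takes the span of the simplex onto the vectors with sum zero, and multiplies squared lengths by $ly_*$. So every vector with $l/2$ entries $\sqrt{y_*}$ and $l/2$ entries $-\sqrt{y_*}$ comes from a unit vector $u$ with $v(u)=v_*$. Hence $v_0=v_*$, and we can take $\mu=\binom l{l/2}\ge\binom p{\lfloor p/2\rfloor}$.

If some $\xi_i=0$, then (4.3) gives $v(u)\ge v_0+1/(10p^2)$. Apply the Frame Theorem with $\beta=1/(10p^2)$. ∎

For odd $p$ these dissimilarities take at most four different values. With $n=100$ and $p=49$, the example consists of one simplex and 25 dumbbells. It has at least $\binom{50}{25}^{25}>10^{352}$ local minima, whereas $100!<10^{158}$.

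When $p$ is small compared with $n$, larger frames do better. We place them on mutually orthogonal circles, an arrangement known from Lenz's construction for the unit distance problem (see Erdős 1960).

**Theorem 4.2 (Polygons).** *Let $p\ge2$, let $m\ge8$ be a multiple of 4, and suppose $k=m\lceil p/2\rceil\le n$. There is a $\Delta$ for which STRESS has at least $m^{\lfloor p/2\rfloor\lfloor(n-k)/2\rfloor}$ disjoint wells of relative depth at least $2^{-64n}$.*

*Proof.* Let $q=\lfloor p/2\rfloor$, and choose $\rho\in(0,1)$ so that $\alpha=1/(4q)$ in (4.2). The first $l=mq$ frame vectors form centered regular $m$-gons of radius $\rho$ in the first $q$ pairs of coordinates. If $p$ is odd, add $m/2$ copies of each of $\pm\rho e_p$.

Let $(\sqrt{y_s},\theta_s)$ be the polar coordinates of $u$ in plane $s$, with the angle measured from a vertex. Put $y_0=1-\sum_{s=1}^qy_s$. The binomial theorem gives

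$$\frac1m\sum_{i=1}^m\cos^{2j}\Big(\theta-\frac{2\pi i}m\Big)=c_j+\frac2{4^j}\sum_{t\ge1}\binom{2j}{j+tm/2}\cos(tm\theta),\qquad c_j=\frac1{4^j}\binom{2j}j.$$

Hence polygon $s$ contributes $\psi(y_s)+\omega(y_s,\theta_s)$ to $\bar v=v/(m\sqrt{1+\rho^2})$, where

$$\psi(y)=-2+\sum_{j\ge1}b_jc_j\alpha^{2j}y^j.$$

The function $\omega$ has period $2\pi/m$ and mean zero in $\theta$. Its cosine coefficients are nonnegative, and only terms with $2j\ge m$ occur in it. Therefore

$$|\omega(y,\theta)|\le\alpha^my,\qquad \omega(y,0)\ge b_{m/2}\,2^{1-m}\alpha^my^{m/2}\ge m^{-2}\big(\alpha\sqrt y/2\big)^m. \tag{4.4}$$

The extra vectors, if present, contribute $g(\alpha^2y_0)\ge-2+\alpha^2y_0/4$ to $\bar v$. Since $c_j\le\frac12$, we have $\psi'(1/q)\le\frac12\alpha^2g'(\alpha^2)<\alpha^2/4$. The convexity argument of the previous proof, now applied to $\psi$ at $1/q$, gives

$$\bar v(u)\ge\bar v_*+\frac{15}{512}\,\alpha^4\sum_{s=1}^q(y_s-1/q)^2-\alpha^m. \tag{4.5}$$

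Here $\bar v_*$ is the average of $\bar v$ over the torus $y_1=\dots=y_q=1/q$. In particular $\bar v_*\ge\min\bar v$.

Suppose $u$ is orthogonal to a vertex of polygon $s$. If $y_s\le1/(2q)=2\alpha$, then (4.5) gives

$$\bar v(u)-\min\bar v\ge\tfrac{15}{128}\alpha^6-\alpha^8\ge\tfrac7{128}\alpha^6\ge\alpha^{3m}.$$

If $y_s>2\alpha$, then $\theta_s$ is a multiple of $2\pi/m$, because 4 divides $m$. Averaging over $\theta_s$ lowers $\bar v$ by $\omega(y_s,0)$. By (4.4) this is at least $m^{-2}\alpha^{2m}\ge\alpha^{3m}$.

In both cases $v(u)\ge v_0+\beta$ with $\beta=\alpha^{3m}$. Also $\rho\ge\alpha/2\ge\beta$.

In each plane the lines orthogonal to the vertices cut out $m$ open sectors, with different sign vectors. A minimizer of $v$ projects into one such sector in each plane. Rotating the planes independently through multiples of $2\pi/m$ gives minimizers with $\mu=m^q$ sign vectors. Apply the Frame Theorem. Since $4q\le4^q$, we have $\beta\ge2^{-6n}$, and $10^{-8}\beta^9n^{-14}\ge2^{-64n}$ for $n\ge8$. ∎

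Taking $m$ close to $n/\log n$ proves (1.4). Already in six dimensions there can be $(n!)^{3/2-o(1)}$ strict local minima.

## 5. Euclidean Dissimilarities

The preceding examples use zero dissimilarities and violate the triangle inequality. Neither feature is needed for $2^{\Omega(n^2)}$ local minima. That many can occur when a Euclidean point set is reduced to about half its dimension.

We use two cross-polytopes at a large distance from each other. Their relative rotation $R$ will be governed by the quartimax criterion with a linear term,

$$\Phi_b(R)=\sum_{s,t}R_{st}^4-b\operatorname{tr}R,\qquad R\in O(q).$$

**Lemma 5.1 (Rotation).** *For each $q\ge2$ there is a $b$ such that $\Phi_b$ has $2^{q(q-1)/2}$ disjoint wells on $O(q)$.*

*Proof.* Put $b=4-(6q-2)\eta^2$ and $R=\exp(\eta S)$, with $S$ skew-symmetric and bounded. Let $r_s=\sum_tS_{st}^2$. As $\eta\to0$ we have $R_{st}=\eta S_{st}+O(\eta^2)$ for $s\ne t$, and $R_{ss}=1-\eta^2r_s/2+O(\eta^3)$. Using $x^4-4x=-3+6(x-1)^2+O(|x-1|^3)$, we find, up to terms independent of $S$,

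$$\eta^{-4}\Phi_b(R)=\sum_{s\ne t}S_{st}^4+\tfrac32\sum_sr_s^2-(3q-1)\sum_sr_s+O(\eta).$$

Up to another constant, this equals

$$\sum_{s\ne t}(S_{st}^2-1)^2+\tfrac32\sum_s(r_s-q+1)^2+O(\eta).$$

For each choice of signs $\epsilon_{st}=\pm1$, $s<t$, consider the box $|S_{st}-\epsilon_{st}|<\frac12$. The sum of squares vanishes at its center and is positive on its boundary. For small $\eta$ the images of these boxes are disjoint wells. ∎

**Theorem 5.2 (Euclidean).** *Let $n=4q$ and $p=q+1$, with $q\ge2$. There are $n$ distinct points in $\mathbb R^{2q+1}$ whose distance matrix gives STRESS at least $2^{n(n-4)/32}$ disjoint wells in $R^{n\times p}$. After a suitable, arbitrarily small displacement of the points in $\mathbb R^{n-1}$, there are at least that many strict local minima.*

*Proof.* Fix $b$ from Lemma 5.1 and let $H\to\infty$. Implied constants depend only on $q$ and $b$.

*The data.* Let $c_1,\dots,c_{2q}$ be the vectors $\pm e_s$ in $\mathbb R^q$, so that $\sum c_ic_i'=2I$. Put

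$$\lambda=1+\frac1{qH^2},\qquad \ell=H-\frac3{2qH^3},\qquad \gamma=\frac{5b}{8H^4},\qquad \cos\phi=\frac\gamma{\lambda^2}.$$

The first group of data points is $(\lambda c_i,0,0)$, and the second is $(\lambda c_j\cos\phi,\ \lambda c_j\sin\phi,\ \sqrt{\ell^2-2\lambda^2})$. Within each group the dissimilarities are $\lambda|c_i-c_{i'}|$. Between the groups

$$\delta_{ij}=\sqrt{\ell^2-2\gamma\,c_i'c_j}=\ell-\frac\gamma H\,c_i'c_j+O(H^{-9}). \tag{5.1}$$

*Coordinates.* Let $L=\sqrt{H^2-2}$. In $\mathbb R^q\times\mathbb R$, put the first group at $(y_i,z_i)$ and the second at $(\tilde y_j,L+\tilde z_j)$, subject to

$$\textstyle\sum y_i=\sum\tilde y_j=0,\qquad \sum z_i+\sum\tilde z_j=0.$$

Restrict attention to the region where the second centroid lies above the first. Modulo the action of $O(q)$, this region is homeomorphic to the open set of congruence classes with distinct group centroids. For large $H$ it contains any given bounded set of coordinates. It therefore suffices to find disjoint $O(q)$-invariant wells in a fixed bounded set. Write $F_H(\zeta)$ for STRESS as a function of $\zeta=(y,\tilde y,z,\tilde z)$.

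Consider the compact manifold

$$\mathcal M=\{y_i=Qc_i,\ \tilde y_j=QRc_j,\ z=\tilde z=0\ :\ Q,R\in O(q)\}.$$

Near $\mathcal M$ the function $F_H$ converges uniformly, with its first two derivatives, to

$$F_\infty=\sum_{\text{within groups}}\big(d_{ii'}-|c_i-c_{i'}|\big)^2+\sum_{i,j}(\tilde z_j-z_i)^2.$$

This function vanishes on $\mathcal M$. A null vector of its Hessian there has all $z$- and $\tilde z$-components equal, and hence zero. It also preserves, to first order, the centroid and all distances of each group. Since each group spans $\mathbb R^q$, it rotates each group infinitesimally, and so is tangent to $\mathcal M$.

Thus the Hessian is positive definite in the normal directions. There are constants $r,\kappa>0$, with $r$ less than the radius of a tubular neighborhood, such that

$$F_H(\zeta+\nu)\ge F_H(\zeta)-|\nabla F_H(\zeta)|\,|\nu|+\kappa|\nu|^2 \tag{5.2}$$

for all large $H$, all $\zeta\in\mathcal M$, and all normal vectors $\nu$ at $\zeta$ with $|\nu|\le r$.

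*The gradient on $\mathcal M$.* Let $\rho_{ij}=y_i'\tilde y_j=c_i'Rc_j$. Between the groups $d_{ij}^2=H^2-2\rho_{ij}$, so (5.1) gives

$$1-\frac{\delta_{ij}}{d_{ij}}=-\frac{\rho_{ij}}{H^2}+\frac3{2H^4}\Big(\frac1q-\rho_{ij}^2\Big)+O(H^{-6}). \tag{5.3}$$

We have $\sum_j\rho_{ij}=0$, $\sum_j\rho_{ij}^2=2$, and $\sum_j\rho_{ij}\tilde y_j=2y_i$. The sum of (5.3) over $j$ is therefore $O(H^{-6})$, and the partial derivative with respect to $z_i$ is $O(H^{-5})$.

In the partial derivative with respect to $y_i$, the pairs between groups contribute $4y_i/H^2+O(H^{-4})$. The pairs within the group contribute $4q(1-\lambda)y_i=-4y_i/H^2$. The second group behaves in the same way. Hence $\nabla F_H=O(H^{-4})$ on $\mathcal M$, and (5.2) implies

$$F_H(\zeta+\nu)\ge F_H(\zeta)+\tfrac\kappa2|\nu|^2-O(H^{-8}). \tag{5.4}$$

*The value on $\mathcal M$.* The terms within groups are constant on $\mathcal M$, and so is the sum of the squared distances between groups. Only $-2\sum_{i,j}\delta_{ij}d_{ij}$ varies. Expand

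$$d_{ij}=H-\frac{\rho_{ij}}H-\frac{\rho_{ij}^2}{2H^3}-\frac{\rho_{ij}^3}{2H^5}-\frac{5\rho_{ij}^4}{8H^7}+O(H^{-9}).$$

When we sum over $i$ and $j$, the odd powers of $\rho_{ij}$ cancel and the squares give a constant. Moreover $\sum\rho_{ij}^4=4\sum R_{st}^4$ and $\sum(c_i'c_j)\rho_{ij}=4\operatorname{tr}R$. Together with (5.1), this gives

$$F_H=K_H+5H^{-6}\sum_{s,t}R_{st}^4-8\gamma H^{-2}\operatorname{tr}R+O(H^{-8})=K_H+5H^{-6}\Phi_b(R)+O(H^{-8}) \tag{5.5}$$

on $\mathcal M$, where $K_H$ does not depend on $Q$ or $R$.

*The wells.* For each well $W$ from Lemma 5.1, take the points $\zeta+\nu$ with $R(\zeta)\in W$ and $|\nu|<r$. These sets are open, disjoint, and invariant. On the boundary of such a set either $|\nu|=r$ or $R(\zeta)\in\partial W$. By (5.4) and (5.5), each set is a well for large $H$. Their number is $2^{q(q-1)/2}=2^{n(n-4)/32}$.

Finally, the distance matrices of affinely independent points in $\mathbb R^{n-1}$ form an open set whose closure contains $\Delta$. So there are generic ones arbitrarily close to $\Delta$, and Corollary 2.2 applies. ∎

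## 6. Upper Bounds

The first bound is a direct application of Milnor's theorem, and allows arbitrary weights.

**Theorem 6.1 (Stationary).** *For all nonnegative weights and dissimilarities, the stationary set of STRESS has at most $3^{n(n+p)}$ connected components. The same bound holds for the number of strict local minima.*

*Proof.* For each pair with $w_{ij}\delta_{ij}>0$ introduce variables $d_{ij}$ and $u_{ij}$, subject to $d_{ij}^2=|x_i-x_j|^2$ and $d_{ij}u_{ij}=1$. Put $u_{ij}=0$ for the other pairs. Add the equation

$$\sum_{i<j}w_{ij}(1-\delta_{ij}u_{ij})A_{ij}X=0.$$

These equations have degree at most two, in at most $n(n+p)$ variables. The signs of the $d_{ij}$ are constant on components, and the part where all are positive is homeomorphic to the stationary set. Now use (A).

By (B), a component that contains a strict local minimum meets its congruence class in a set that is both open and closed in the component. It therefore lies inside that class. ∎

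Close to full dimension it is better to use $T$ as the unknown, because the inverse map forces its rank to be small.

**Theorem 6.2 (Nearly Full).** *For $1\le p\le n-2$ we have $M(n,p)\le(2n)^{2n(n-p)}$.*

*Proof.* Take $\Delta$ generic. First let $X$ be a local minimum of rank less than $p$, and choose a unit vector $z$ with $Xz=0$. For centered $y$, replacing $X$ by $X+\epsilon yz'$ changes $C$ to $C+\epsilon^2yy'$. The gradient of STRESS with respect to $C$ is $T$, so $T$ is positive semidefinite. Also $TC=0$. Since $\Delta$ is positive, STRESS is strictly convex in $C$. It follows that $C$ is its unique minimizer over the positive semidefinite matrices in $\mathcal S$. There is thus at most one such local minimum.

If $X$ has rank $p$, then $T$ has rank at most $k=n-1-p$. Write $T=KSK'$, where $K$ is a centered $n\times k$ matrix and $S$ is one of $k+1$ diagonal sign matrices. For fixed $S$ the $t_{ij}$ are quadratic in $K$. Introduce one more variable $u$, and define $C(K,u)\in\mathcal S$ by

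$$s_{ij}(C)=\delta_{ij}^2\,u^2\prod_{a<b,\ (a,b)\ne(i,j)}(1-t_{ab})^2.$$

The equations $u\prod_{i<j}(1-t_{ij})=1$ and $TC=0$ have degree at most $4N$ in $(n-1)k+1$ variables. Their solution set maps continuously into the finite fiber $\pi_1^{-1}(\Delta^{(2)})$, so $C$ is constant on each component. By (2.1), every local minimum of rank $p$ arises from a solution. Hence (A) gives

$$M(n,p)\le1+(k+1)(8N)^{(n-1)k+1}\le(2n)^{2n(n-p)}.\qquad∎$$

This completes the proof of (1.3). For small $p$ we can do better than Theorem 6.1 if extremely shallow wells are disregarded.

**Theorem 6.3 (Deep).** *For $0<\tau\le1$ and $\Delta\ne0$, STRESS has at most $(2n\ln(50n/\tau))^{2np}$ disjoint wells of relative depth at least $\tau$.*

*Proof.* Normalize so that $\sum_{i<j}\delta_{ij}^2=1$. Rescaling a local minimum cannot improve it, which gives $\sigma=1-\sum d_{ij}^2\le1$ there. Intersect each well $U$ with $\{\sigma<\inf_U\sigma+\tau\}$. The result still has depth at least $\tau$, and on its closure $\sigma\le2$, so all $d_{ij}\le3$.

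Newman's (1964) approximation of $|x|$ gives, for each $\ell\ge5$, a rational function of degree at most $\ell$ within $3e^{-\sqrt\ell}$ of $\sqrt t$ on $[0,1]$. Take $\ell=\lfloor\ln^2(36n/\tau)\rfloor+1$, which is at most $\ln^2(50n/\tau)$. Rescale the approximation to $[0,9]$, and use it for the square roots in the term $-2\sum\delta_{ij}d_{ij}$. We obtain a rational function $P/Q$ of $X$, with $\deg Q\le2N\ell$ and $\deg P\le2N\ell+2$. On the closures of the wells $Q\ne0$ and

$$|\sigma-P/Q|\le18ne^{-\sqrt\ell}<\tau/2.$$

Each well therefore contains a stationary point of $P/Q$ whose value is below all boundary values. By (B), its stationary component stays in the well. The stationary set is described by $uQ=1$ and $Q\nabla P=P\nabla Q$. These equations have degree at most $4N\ell+1\le2n^2\ell$, in at most $np$ variables. By (A) there are at most $(4n^2\ell)^{np}$ components. ∎

**Corollary 6.4 (Growth).** *Fix $0<c<\frac12$ and let $n\to\infty$. With implied constants depending only on $c$:*

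1. *If $cn\le p\le(1-c)n$, then $M(n,p)=2^{\Theta(n^2)}$.*
2. *If $n/2\le p\le n-4$, then $\log M(n,p)$ is $\Omega(n(n-p))$ and $O(n(n-p)\log n)$.*
3. *If $2\le p\le n^{1-c}$, then the largest number of disjoint wells of relative depth at least $2^{-64n}$ is $n^{\Theta(np)}$.*

*Proof.* The first two statements follow from (1.3). For the third, use Theorem 6.3, and use Theorem 4.2 with $m$ the largest multiple of 4 not exceeding $n/(2p)$. ∎

We do not know whether the restriction on depth can be removed from the third statement. For $2\le p\le5$, the bound (1.4) does not improve on $n!$.

## 7. Scaling with Squared Distances

S-STRESS can have nonglobal local minima even for exact distances (Song et al. 2024). For such data they disappear when the dimension is raised above the true one (Criscitiello 2026; Yan and Zhao 2026). Draisma et al. (2016) counted the complex stationary points for generic data and $p=1$. For general $p$, a degree count on the cubic stationary equations gives $2^{O(np)}$, which leaves room for $2^{\Theta(n^2)}$ minima. The inverse map shows that this growth does not occur.

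**Theorem 7.1 (Squared).** *For every $\Delta$ and every $p$, S-STRESS with unit weights has at most $(4n)^{2n}$ strict local minima.*

*Proof.* Take $\Delta$ generic. For a symmetric matrix $C$ put $T(C)=\sum_{i<j}(s_{ij}(C)-\delta_{ij}^2)A_{ij}$. Let $X$ be stationary, let $C=XX'$, and let $c$ be the vector of diagonal elements of $C$. Comparing entries shows that $2C-T(C)=B(c)$, where

$$B(c)=\sum_{i<j}\delta_{ij}^2A_{ij}+c\mathbf 1'+\mathbf 1c'-\operatorname{Diag}\big(nc+(\mathbf 1'c)\mathbf 1\big). \tag{7.1}$$

This matrix is an affine function of only $n$ unknowns.

Because $TC=CT=0$, the matrices $2C$ and $-T$ have a common orthonormal eigenbasis, and each basis vector is annihilated by at least one of them. By Lemma 2.1 they share no nonzero eigenvalue. Interpolation thus gives a polynomial $P$ of degree less than $n$ with $C=P(B(c))$.

Now regard $c$ and the $n$ coefficients of $P$ as $2n$ free variables, and define $C=P(B(c))$. The equations $C\mathbf 1=0$ and $T(C)C=0$ have degree at most $2n$. Their solution set maps continuously into the finite fiber $\pi_2^{-1}(\Delta^{(2)})$, and every stationary class occurs in the image. By (A) there are at most $(4n)^{2n}$ such classes. Corollary 2.2 transfers the bound on strict local minima to all $\Delta$. ∎

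In the worst case over data and dimensions, least squares fitting of squared distances thus has $2^{O(n\log n)}$ strict local minima, while fitting the distances themselves has $2^{\Theta(n^2)}$.

## References

BOCHNAK, J., COSTE, M., and ROY, M.-F. (1998), *Real Algebraic Geometry*, Berlin: Springer.

BORCEA, C., and STREINU, I. (2004), "The Number of Embeddings of Minimally Rigid Graphs," *Discrete and Computational Geometry, 31*, 287-303.

CRISCITIELLO, C. (2026), "Doubling the Dimension Yields a Benign Landscape for the Squared-Stress," arXiv:2608.16799.

DEFAYS, D. (1978), "A Short Note on a Method of Seriation," *British Journal of Mathematical and Statistical Psychology, 31*, 49-53.

DE LEEUW, J. (1984), "Differentiability of Kruskal's Stress at a Local Minimum," *Psychometrika, 49*, 111-113.

DE LEEUW, J., and GROENEN, P. J. F. (1997), "Inverse Multidimensional Scaling," *Journal of Classification, 14*, 3-21.

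DRAISMA, J., HOROBEŢ, E., OTTAVIANI, G., STURMFELS, B., and THOMAS, R. R. (2016), "The Euclidean Distance Degree of an Algebraic Variety," *Foundations of Computational Mathematics, 16*, 99-149.

ERDŐS, P. (1960), "On Sets of Distances of n Points in Euclidean Space," *Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 5*, 165-169.

GIM, G., and LEE, S. H. (2026), "The Stress Landscape Behind the Reproducibility of Network Embeddings," arXiv:2612.14982.

GRASEGGER, G. (2025), "Explorations on the Number of Realizations of Minimally Rigid Graphs," arXiv:2502.04736.

GROENEN, P. J. F., and HEISER, W. J. (1996), "The Tunneling Method for Global Optimization in Multidimensional Scaling," *Psychometrika, 61*, 529-550.

MILNOR, J. (1964), "On the Betti Numbers of Real Varieties," *Proceedings of the American Mathematical Society, 15*, 275-280.

NEWMAN, D. J. (1964), "Rational Approximation to |x|," *Michigan Mathematical Journal, 11*, 11-14.

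PLINER, V. (1996), "Metric Unidimensional Scaling and Global Optimization," *Journal of Classification, 13*, 3-18.

POWERS, R. T., and STØRMER, E. (1970), "Free States of the Canonical Anticommutation Relations," *Communications in Mathematical Physics, 16*, 1-33.

SONG, M., GONÇALVES, D. S., JUNG, W. L., LAVOR, C., MUCHERINO, A., and WOLKOWICZ, H. (2024), "On the Local and Global Minimizers of the Smooth Stress Function in Euclidean Distance Matrix Problems," arXiv:2408.07256.

TROSSET, M. W., and MATHAR, R. (1997), "On the Existence of Nonglobal Minimizers of the Stress Criterion for Metric Multidimensional Scaling," in *Proceedings of the Statistical Computing Section*, American Statistical Association.

YAN, L., and ZHAO, H. (2026), "One Extra Dimension Suffices for the Complete-Graph Squared-Stress," arXiv:2610.06531.
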